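# Minimax Binning for Conditional Quantiles of Discrete Data, With and Without One Bit of Jitter

Claude

*Autonomous unpublished manuscript*

*Abstract:* Large discrete datasets are often reduced to grid counts before conditional quantiles are computed. We determine how far this reduction can go. The sample has size $n$, the covariate takes $m$ values, the response lies in $\{0,\ldots,K\}$, and the joint distribution is arbitrary. Accuracy is measured by the excess check loss divided by $K$. Over all fixed binning rules with $D$ weights of $O(\log n)$ bits each, and all estimators, the minimax risk has order $(m/n)^{1/2}+(m/D)^{3/2}$. If the weights of each observation may also depend on one independent coin toss, the order becomes $(m/n)^{1/2}+(m/D)^{2}$. The upper bounds are unrestricted. The lower bounds hold for the median alone, provided that $m\le \min(D,n^{1/10})$ and that $K$ exceeds a constant multiple of $D/m$. For fixed $m$ and $K\ge n$, retaining the full-data rate thus takes order $n^{1/2}$ counts with linear binning, $n^{1/3}$ with the best fixed rule, and $n^{1/4}$ with one bit of jitter. In that setting, no summary serving all quantile levels, rank-based or not, saves more than a further logarithmic factor of memory.

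*Key words and phrases:* Binning, check loss, expander graph, jittering, linear sketch, minimax lower bound.

## 1. Introduction

Durations in days and amounts in currency units are discrete, but they can take very many values. When such a response is recorded with a discrete covariate in a large sample, it is convenient to keep a short table of grid counts. The table is computed in one pass, tables from different sources can be added, and the quantile level can be chosen afterwards.

De Gooijer and Yuan (2011) developed conditional quantile estimators of this kind. They bin the response, or its ranks, linearly within each covariate value and then apply a kernel smoother. Following Machado and Santos Silva (2005), they use jittering in the analysis. Their limit theory keeps the distribution fixed and lets the binwidth tend to zero. It therefore leaves open how many counts are needed when the bins are coarser than the data, and whether another rule would need fewer. Related work on binning, such as Hall and Wand (1996) and Holmström (2000), concerns the approximation of smooth kernel estimators.

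We optimize over the binning rule as well as the estimator. For a fixed number of covariate values, a response range $K\ge n$, and weights of $O(\log n)$ bits, the exact worst-case orders are as follows.

| Rule with $D$ counts | Risk | Counts needed for risk $O(n^{-1/2})$ |
|---|---|---|
| Linear binning | $n^{-1/2}+D^{-1}$ | $n^{1/2}$ |
| Best fixed rule | $n^{-1/2}+D^{-3/2}$ | $n^{1/3}$ |
| Best fixed rule with one bit of jitter | $n^{-1/2}+D^{-2}$ | $n^{1/4}$ |

The main finding is the gap between the last two lines. The coin tosses are independent of the data and are discarded after binning, yet they change the rate. With them, the counts record sampling fluctuations as well as means, and the covariances of those fluctuations reveal features of the distribution that the means miss.

Both exponents have precedents in other models. Gluskin (1974) showed that functions with an integrable second derivative have uniform $D$-width of order $D^{-3/2}$. Our rule without jitter adapts that theory, using the multiscale method of Maiorov (1975) and the subspaces of Kashin (1977). Widths do not give a statistical lower bound, however, since distributions with equal expected counts may still be distinguishable from a sample. Indeed, one-bit rules have the same expected counts as real-weight rules without jitter, and they beat the width.

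For the one-dimensional hinge loss, Andoni, Burns, Li, Mahabadi, and Woodruff (2020) obtained error $D^{-2}$ with a data-dependent partition, together with a memory lower bound for evaluating the loss. Up to logarithms, this order also follows by combining an equispaced grid with a hashed quantile sketch (Cormode and Muthukrishnan (2005); Bulánek, Kumar, Meka, Nelson, and Sarlós (2026)). In those sketches, as in Monte Carlo approximation (Mathé (1991)), the rule itself is random and its seed is shared with the estimator. Our rule is fixed, shares no randomness, loses no logarithm, and has a matching lower bound.

Three further ideas are borrowed. Multiplying sums of random signs goes back to Alon, Matias, and Szegedy (1999). Projecting a sparse sign vector on a null space is used by Nelson, Nguyen, and Woodruff (2012), who trace it to Gluskin. Short integer null vectors are used by Gribelyuk, Lin, Woodruff, Yu, and Zhou (2025) to carry sketching lower bounds over to integer inputs. To our knowledge, the two minimax rates for a random sample and the one-bit construction are new.

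Section 2 defines the rules, Section 3 constructs the estimators, and Section 4 states the results. Section 5 discusses their scope and Section 6 concludes. Proofs are in the Appendix.

## 2. Binning

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be a random sample from an arbitrary distribution $P$ on $\{1,\ldots,m\}\times\{0,\ldots,K\}$. We call $\{x\}\times\{0,\ldots,K\}$ *row* $x$. With the check function $\rho_\alpha(u)=\alpha u+(-u)^+$, the loss of $\theta:\{1,\ldots,m\}\to[0,K]$ is
$$
\mathcal E_\alpha(\theta)=\frac1K\Big\{E\rho_\alpha(Y-\theta(X))-\min_{\theta'}E\rho_\alpha(Y-\theta'(X))\Big\}\in[0,1].
$$
It vanishes at every conditional $\alpha$-quantile, so plateaus of the conditional distribution function need no special treatment.

Fix $\gamma\ge2$. A *binning rule* assigns to each $(x,y)$ a vector $w(x,y)$ of $D$ nonnegative weights summing to one. All weights are multiples of $1/Q$ for some integer $Q\le n^\gamma$. The rule may depend on $n,m,K$, and it may mix rows. Estimators see only the grid counts
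$$
S=\sum_{i=1}^n w(X_i,Y_i).
$$

A *one-bit rule* is defined in the same way, with $S=\sum_i w(X_i,Y_i,\epsilon_i)$. Here the $\epsilon_i$ are independent fair signs, independent of the data. If $Y_i$ is jittered by a uniform variable on $[0,1)$, the leading binary digit of the jitter can serve as $\epsilon_i$.

*Linear binning* with binwidth $\delta$ gives a response $y$ the weight $(1-|y/\delta-\ell|)^+$ at the grid point $\ell\delta$ of its own row. For $\delta\le K$ it uses order $mK/\delta$ counts.

## 3. Binned Conditional Quantile Estimators

We describe both rules as lists of sums with terms in $[-1,1]$. The Appendix converts these to nonnegative weights.

### 3.1. Unjittered data

Let $M=2^J$ and $Z_i=\lfloor M^2Y_i/K\rfloor/M^2$. Fix a row $x$ containing $\nu$ observations, and let sums over $i$ run over that row. Up to an additive constant, the total check loss of the $Z_i$ at $t\in[0,1]$ is
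$$
G(t)=\sum_i(t-Z_i)^+-\alpha\nu t .
$$
We store the linear binning counts of the $Z_i$ on the grid $\{0,1/M,\ldots,1\}$. They determine $\nu$ and the values of $G$ on that grid, and hence the linear interpolant $G_0$ of those values.

At level $j=0,\ldots,J-1$, divide $[0,1]$ into $N_j=2^jM$ equal cells. Let $\varphi_{jz}$ be the hat function of height one on cell $z$, and put $h_{jz}=\sum_i\varphi_{jz}(Z_i)$. Then (Lemma 2)
$$
G=G_0-\sum_{j=0}^{J-1}\frac1{4N_j}\sum_{z=1}^{N_j}h_{jz}\varphi_{jz}. \tag{3.1}
$$
Substituting estimates $\hat h_{jz}$ gives a function $\hat G$. Let $t_0$ minimize $G$ on the grid, and let $T=[t_0-1/M,t_0+1/M]\cap[0,1]$. The estimator is
$$
\hat\theta_\alpha(x)=K\,\mathop{\rm arg\,min}_{t\in T}\hat G(t). \tag{3.2}
$$

It remains to estimate the $h_{jz}$. Fix a level and drop the subscript $j$. Put
$$
d=2^{-\lfloor j/10\rfloor}M,\qquad k=N/d,\qquad \kappa=C_0\{\log(ek)/d\}^{1/2}.
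$$
For a suitable absolute constant $C_0\ge1$, there is a $d\times N$ matrix $\Phi$ with entries $\pm1$ such that
$$
\|v\|_2\le\kappa\|v\|_1\quad\text{whenever }\Phi v=0. \tag{3.3}
$$
This is the theorem of Kashin (1977) and Garnaev and Gluskin (1984); for sign matrices see Baraniuk, Davenport, DeVore, and Wakin (2008). We store the $d$ sums $\Phi h$.

Let $e_z$ be the $z$th unit vector. For every cell $z$ and every set $H$ of at most $1/(4\kappa^2)$ cells, Lemma 2 provides a vector $r$ with
$$
r=0\text{ on }H,\qquad \|r\|_\infty\le2\kappa,\qquad e_z-r\text{ in the row space of }\Phi. \tag{3.4}
$$
Thus $\langle e_z-r,h\rangle$ can be computed from $\Phi h$. Without jitter we take $H=\emptyset$ and
$$
\hat h_z=\langle e_z-r,h\rangle. \tag{3.5}
$$

### 3.2. Data with one bit of jitter

The error in (3.5) is $-\langle r,h\rangle$, and the signs allow us to estimate it. If $k>d$ we simply keep (3.5).

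If $k\le d$, identify the $N=kd$ cells with the edges of a simple $k$-regular bipartite graph on $d+d$ vertices, whose biadjacency matrix $\Gamma$ satisfies
$$
\|\Gamma-(k/d)\mathbf 1\mathbf 1^{\top}\|_{\rm op}\le2\sqrt k. \tag{3.6}
$$
For $k\le4$ any such graph will do. For larger $k$, one exists because $d/k$ is a power of two: apply the Ramanujan 2-lifts of Marcus, Spielman, and Srivastava (2015) repeatedly to the complete bipartite graph on $k+k$ vertices.

Write $z'$ and $z''$ for the left and right ends of edge $z$. Let $z_i$ be the cell containing $Z_i$, and let $\varphi_i=\varphi_{z_i}(Z_i)$. For $s=1,\ldots,d$ we also store
$$
p_s=\sum_iI(z_i'=s),\qquad q_s=\sum_iI(z_i''=s),
$$
$$
U_s=\sum_i\epsilon_i\varphi_iI(z_i'=s),\qquad V_s=\sum_i\epsilon_iI(z_i''=s).
$$
Call a vertex *heavy* if its count, $p_s$ or $q_s$, exceeds $8k\kappa^2\nu$. Each side has at most $1/(8k\kappa^2)$ heavy vertices. The set $H$ of edges that meet a heavy vertex therefore has at most $1/(4\kappa^2)$ elements. With $r$ from (3.4) for this $H$, set
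$$
\hat h_z=\langle e_z-r,h\rangle+\sum_{\zeta=1}^N r_\zeta\,U_{\zeta'}V_{\zeta''}. \tag{3.7}
$$
Given the data, $U_{\zeta'}V_{\zeta''}$ has mean $h_\zeta$. So $2d$ signed sums give unbiased estimates for all $kd$ cells. Removing $H$ and using (3.6) keeps the variance of their combination small.

## 4. Minimax Results

Throughout, $c$ and $C$ are positive constants depending at most on $\gamma$. The lower bounds allow randomized estimators. Those in Theorems 1 and 2 use the following conditions.

**C.1** $m\le n^{1/10}$.

**C.2** $m\le D$ and $K\ge202(\gamma+1)D/m$.

Some condition like C.2 is unavoidable, because $m(K+1)$ counts can hold the whole table.

### 4.1. Unjittered data

**Theorem 1.** (i) *For all $n,m,K,D$, there are a binning rule and estimators such that*
$$
\sup_{\alpha\in(0,1)}\sup_P E\,\mathcal E_\alpha(\hat\theta_\alpha)\le C\{(m/n)^{1/2}+(m/D)^{3/2}\}.
$$
(ii) *Under* C.1 *and* C.2, *every binning rule and every estimator satisfy*
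$$
\sup_P E\,\mathcal E_{1/2}(\hat\theta)\ge c\{(m/n)^{1/2}+(m/D)^{3/2}\}.
$$

Linear binning falls short of this rate, and jittering does not repair it.

**Proposition 1.** *Let $4\le\delta\le K$. Every estimator based on linear binning of the $Y_i$ has $\sup_PE\,\mathcal E_{1/2}(\hat\theta)\ge c\delta/K$. The same holds if independent uniform $[0,1)$ variables are first added to the $Y_i$. Without jitter, risk $C\{(m/n)^{1/2}+\delta/K\}$ is attainable for every $\alpha$.*

### 4.2. Jittered data and general summaries

**Theorem 2.** (i) *For all $n,m,K,D$, there are a one-bit rule and estimators such that*
$$
\sup_{\alpha\in(0,1)}\sup_P E\,\mathcal E_\alpha(\hat\theta_\alpha)\le C\{(m/n)^{1/2}+(m/D)^{2}\}.
$$
(ii) *Under* C.1 *and* C.2, *every one-bit rule and every estimator satisfy*
$$
\sup_P E\,\mathcal E_{1/2}(\hat\theta)\ge c\{(m/n)^{1/2}+(m/D)^{2}\}.
$$

The next result adapts the indexing argument of Andoni et al. (2020). It covers unlimited jitter, shared seeds, data-dependent grids and rank transformations.

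**Theorem 3.** *Let $B\ge m$ and $K\ge14B/m$. Suppose that all the estimators $\hat\theta_\alpha$, $\alpha\in(0,1)$, are computed from one $B$-bit summary of the sample. The summary and the estimators may share a random seed independent of the data. Then $\sup_\alpha\sup_PE\,\mathcal E_\alpha(\hat\theta_\alpha)\ge c(m/B)^2$.*

The counts in Theorem 2 occupy $O(D\log n)$ bits. In the range of Theorem 3, these further devices can therefore save at most a factor $O(\log n)$ of memory.

**Corollary 1.** *Let $n\to\infty$ with $m\le n^{1/10}$ and $K\ge n$. The number of counts necessary and sufficient for the full-data minimax rate $(m/n)^{1/2}$ has order $m(n/m)^{1/2}$ for linear binning with $\delta\le K$. It has order $m(n/m)^{1/3}$ for general binning rules, and order $m(n/m)^{1/4}$ for one-bit rules.*

## 5. Practical Issues

### 5.1. Precision and computation

A bound on precision is necessary. If one weight ran through distinct negative powers of $n+1$, its count would encode the whole table. Our rules need only $Q\le204n$.

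They save storage, but not time. An observation can change order $D/m$ sums, against two for linear binning, and (3.4) is solved by linear programming. The constants are large and have not been optimized, so we claim no gain at any particular sample size.

If integer estimates are wanted, unbiased random rounding leaves the risk unchanged, because the expected check loss is linear between integers.

### 5.2. Merging tables

The sums $U_s$ and $V_s$ are differences between ordinary sums over two subsamples. By exchangeability, the rate of Theorem 2 can thus be reached as follows. Cut the sample at an independent Binomial$(n,1/2)$ position, bin the two parts by the same unjittered rule, and keep both tables. Their sum, in contrast, is subject to Theorem 1(ii). Adding two tables drawn from the same population can therefore cost a polynomial factor in accuracy.

## 6. Conclusions

For a fixed number of covariate values and $K\ge n$, the order $n^{1/2}$ of counts required by linear binning can be lowered to $n^{1/3}$ by another fixed rule of logarithmic precision, and no further. One coin toss per observation lowers it to $n^{1/4}$.

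The lower bounds apply to all estimators based on the counts, including kernel-smoothed ones. They are worst-case bounds over all joint distributions. We have not determined the rates under smoothness assumptions across rows, or when $m>n^{1/10}$.

## Appendix: Proofs

The loss $\mathcal E_\alpha$ is a sum of nonnegative contributions from the rows. Suppose row $x$ has no mass strictly between $a$ and $a+g$, and put
$$
\Delta=P(X=x,\,Y\le a)-\alpha P(X=x).
$$
The expected check loss of the row is convex, with slope $\Delta$ on $(a,a+g)$. Say that $\theta(x)$ is on the *wrong side* if $\Delta>0$ and $\theta(x)\ge a+g/2$, or if $\Delta<0$ and $\theta(x)<a+g/2$. Then
$$
\text{an estimate on the wrong side contributes at least } g|\Delta|/(2K). \tag{A.1}
$$
We write TV for total variation distance. The two error probabilities of any test sum to at least $1-\mathrm{TV}$.

**Lemma 1.** (i) *Let $\hat{\mathcal E}_\alpha$ be the loss under the empirical distribution $P_n$. Every estimator has $E\,\mathcal E_\alpha\le E\,\hat{\mathcal E}_\alpha+2(m/n)^{1/2}$.*

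(ii) *If $m\le n$, every estimator based on the full sample has $\sup_PE\,\mathcal E_{1/2}\ge(m/n)^{1/2}/64$.*

**Proof.** Both parts are standard.

(i) For $z,t\in[0,1]$ we have $\rho_\alpha(z-t)-\rho_\alpha(z)=\int_0^t\{I(z\le s)-\alpha\}\,ds$. Hence
$$
\mathcal E_\alpha-\hat{\mathcal E}_\alpha\le2\sum_x\int_0^1\big|(P_n-P)\big[I(X=x)\{I(Y\le Ks)-\alpha\}\big]\big|\,ds .
$$
The right side has mean at most $2\sum_x\{P(X=x)/n\}^{1/2}\le2(m/n)^{1/2}$.

(ii) Let $X$ be uniform and $Y\in\{0,K\}$. Let $P(Y=K|X=x)=(1+\sigma_x\eta)/2$, with independent fair signs $\sigma_x$ and $\eta=(m/n)^{1/2}/4$. Changing one sign gives Kullback–Leibler divergence at most $3n\eta^2/m$, so $\mathrm{TV}\le1/2$. Each row is therefore on the wrong side with probability at least $1/4$. Apply (A.1) with $g=K$ and $|\Delta|=\eta/(2m)$. ∎

### Upper bounds

**Lemma 2.** *Identity* (3.1) *holds, and vectors satisfying* (3.4) *exist. The estimate* (3.5) *has $|\hat h_z-h_z|\le2\kappa\nu$. For fixed data and $p\ge2$, the estimate of Section 3.2 satisfies*
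$$
(E_\epsilon|\hat h_z-h_z|^p)^{1/p}\le12(p-1)k^{3/4}\kappa^2\nu. \tag{A.2}
$$

**Proof.** On a level-$j$ cell $[a,b]$, the interpolants of $G$ with spacings $1/(2N_j)$ and $1/N_j$ differ by $\varphi_{jz}$ times
$$
G((a+b)/2)-\{G(a)+G(b)\}/2 .
$$
For the function $(t-Z)^+$ this coefficient equals $-(b-a)\varphi_{jz}(Z)/4$. Since $G$ is linear between multiples of $M^{-2}$, summing over levels gives (3.1).

Let $\Phi v=0$. By (3.3), $\sum_{\zeta\in H}|v_\zeta|\le|H|^{1/2}\|v\|_2\le\|v\|_1/2$. Therefore
$$
|v_z|\le\kappa\|v\|_1\le2\kappa\sum_{\zeta\notin H}|v_\zeta| .
$$
By the Hahn–Banach theorem, $v\mapsto v_z$ extends from the null space to a functional $\langle r,\cdot\rangle$ on $\mathbb R^N$ dominated by this seminorm. This $r$ satisfies (3.4).

The bound for (3.5) follows from $\|h\|_1\le\nu$. If $k>d$, it implies (A.2), because $\kappa^2\ge1/d>1/k$.

Now let $k\le d$. Note that $H$ and $r$ do not depend on the signs. Let $r(s,t)$ be $r_\zeta$ if an edge $\zeta$ joins the left vertex $s$ to the right vertex $t$, and zero otherwise. The last sum in (3.7) equals
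$$
\sum_{i,l}\epsilon_i\epsilon_l\,a_{il},\qquad a_{il}=\varphi_i\,r(z_i',z_l'').
$$
Its diagonal terms add up to $\langle r,h\rangle$. Hence $\hat h_z-h_z=\sum_{i\ne l}\epsilon_i\epsilon_la_{il}$, and
$$
E_\epsilon(\hat h_z-h_z)^2\le2\sum_{i\ne l}a_{il}^2\le2\sum_\zeta r_\zeta^2\,p_{\zeta'}q_{\zeta''}\le8\kappa^2\,\tilde p^{\top}\Gamma\tilde q .
$$
Here $\tilde p$ and $\tilde q$ are the count vectors with their heavy entries set to zero. Each has $\ell_1$ norm at most $\nu$ and squared $\ell_2$ norm at most $8k\kappa^2\nu^2$. By (3.6),
$$
\tilde p^{\top}\Gamma\tilde q\le(k/d+16k^{3/2}\kappa^2)\nu^2\le17k^{3/2}\kappa^2\nu^2 .
$$
This proves (A.2) for $p=2$. For general $p$, use Bonami's inequality: a polynomial of degree two in independent fair signs has $L_p$ norm at most $p-1$ times its $L_2$ norm (O'Donnell (2014, Thm. 9.21)). ∎

**Proof of Theorems 1(i) and 2(i).** Since $\mathcal E_\alpha\le1$, we may assume $n\ge204$, $m\le n$ and $D\ge103m$. Let $M$ be the largest power of two not exceeding $\min\{D/(103m),(n/m)^{1/2}\}$.

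*The rule.* Each row uses at most $M+1+5\sum_jd_j\le102M$ sums. In all there are $D_0\le102mM<D$ sums. An observation contributes terms $f_1,\ldots,f_{D_0}\in[-1,1]$, each a multiple of $1/M$. Use the weights $(1+f_\ell)/(2D_0)$, one further weight that brings the total to one, and zeros elsewhere. The counts determine the sums, and $Q=2D_0M\le204n\le n^2$.

*The error.* By convexity, $T$ contains a minimizer of $G$ on $[0,1]$. With $\hat t=\hat\theta_\alpha(x)/K$, it follows that
$$
G(\hat t)-\min G\le2\sup_T|\hat G-G|\le\sum_j\frac1{2N_j}\max_z|\hat h_{jz}-h_{jz}|. \tag{A.3}
$$
The maximum runs over the level-$j$ cells in $T$. There are at most $2^{j+1}$ of them, and they do not depend on the signs. Also $k_j\le2^{11j/10}$ and $\kappa_j^2\le C(j+1)2^{j/10}/M$.

Without jitter, Lemma 2 bounds (A.3) by
$$
C\nu M^{-3/2}\sum_j(j+1)^{1/2}2^{-19j/20}\le C\nu M^{-3/2}.
$$
With jitter, take $p=j+2$ in (A.2). The expected maximum at level $j$ is then at most $24(j+1)k_j^{3/4}\kappa_j^2\nu$. So (A.3) has mean at most
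$$
C\nu M^{-2}\sum_j(j+1)^22^{-3j/40}\le C\nu M^{-2}.
$$
Sum over the rows and divide by $n$. Replacing $Z_i$ by $Y_i/K$ adds at most $2M^{-2}$. Lemma 1(i) and the choice of $M$ complete the proof. ∎

### Lower bounds

From here on, the letters introduced in Section 3 are free for other uses.

Consider $L$ *pairs* of points, $(x_l,a_l)$ and $(x_l,a_l+g)$, called lower and upper. Within each row, the intervals $[a_l,a_l+g]\subset[0,K]$ are disjoint. The *standard system* has, in every row, the $N$ pairs with $a=2ig$, $0\le i<N$, where $g=\lfloor K/(2N)\rfloor$. It has $L=mN$, and $g/K\ge1/(4N)$ if $K\ge2N$.

Choose at most one pair in each row as its *pivot*. Masses on the pairs totalling at most $1/2$ can be *completed* to a distribution in two steps.

1. In each row with a pivot, add mass at $y=0$ or $y=K$ until the mass other than the pivot's own is equally divided between its two sides. This uses at most $1/2$ in total.
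2. Divide what remains equally between $(1,0)$ and $(1,K)$.

The added masses depend only on the total mass of each pair. At $\alpha=1/2$, the value of $\Delta$ at a pivot is half the difference between the masses originally placed on its lower and upper points.

A *relation* among vectors $\omega_1,\ldots,\omega_L$ is a vector $u\in\mathbb Z^L$ with $\sum_lu_l\omega_l=0$.

**Lemma 3.** *Let $\omega_1,\ldots,\omega_L\in[-2,2]^D$ have entries in $Q^{-1}\mathbb Z$, where $Q\le n^\gamma$ and $100(\gamma+1)D\le L\le n^{1/2}$. There is an orthogonal projection $\Pi$ on $\mathbb R^L$ with trace at least $L/2$, such that every vector in its range is within $\ell_1$ distance $L^2n^{1/50}$ of a relation.*

**Proof.** Let $\lambda=\lfloor n^{1/50}\rfloor$. Let $\Pi$ project on the span $F$ of the relations with $\|u\|_\infty\le\lambda$.

Suppose $\dim F<L/2$. Then some set of more than $L/2$ coordinates supports no nonzero element of $F$. This set supports more than $n^{L/100}\ge n^{(\gamma+1)D}$ vectors with entries in $\{0,\ldots,\lambda\}$. On these vectors, $\sum_lu_l\omega_l$ takes at most $(2L\lambda Q+1)^D\le n^{(\gamma+1)D}$ values. Two of them give the same value, and their difference is a nonzero element of $F$, a contradiction.

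Finally, choose a basis of $F$ among its spanning relations. Rounding the coefficients of a vector in this basis gives a relation within $\ell_1$ distance $L^2\lambda$. ∎

The next lemma turns a relation into two sampling models that the counts cannot separate. A random background conceals the fluctuations.

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Let $w(x,y)$ be any real weight vectors, and take $L\le c_1n^{1/2}$ pairs with pivot set $\mathcal P$. Let $u$ be a relation among $\omega_l=w(x_l,a_l)-w(x_l,a_l+g)$ with $\|u\|_1\le n/8$. Then every estimator based on $S$ has*
$$
\sup_PE\,\mathcal E_{1/2}\ge\frac g{8K}\sum_{l\in\mathcal P}\Big(\frac{|u_l|}n-\frac1{32L}\Big).
$$

**Proof.** Let $\sigma$ be a fair sign, and let $\beta_1,\ldots,\beta_L$ be Beta$(3,3)$ variables, all independent. Give pair $l$ two components.

- The *signal* has mass $2|u_l|/n$. It sits on the lower point if $\sigma u_l>0$, and on the upper point otherwise.
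- The *background* has mass $1/(16L)$, of which a fraction $\beta_l$ sits on the lower point.

Complete this to a distribution. At a pivot, $\Delta=\sigma u_l/n+(2\beta_l-1)/(32L)$. By (A.1), it suffices to show that the laws of $S$ given $\sigma=1$ and given $\sigma=-1$ have $\mathrm{TV}\le1/2$.

Label each observation by the component or added atom from which it was drawn. The labels are independent of $(\sigma,\beta)$, and we condition on them. Let $n_l$ and $t_l$ be the numbers of signal and background observations in pair $l$. Let $W_l$ be the number of background observations on its lower point. For a vector $S_0$ determined by the labels,
$$
S=S_0+\sum_l\{W_l+n_lI(\sigma u_l>0)\}\,\omega_l .
$$
Put $\xi_l={\rm sgn}(u_l)n_l-2u_l$. Since $u$ is a relation, changing $\sigma$ from $-1$ to $1$ has the same effect on $S$ as replacing $W$ by $W+\xi$. The conditional distance is thus at most $\mathrm{TV}(W,W+\xi)$. As $n_l$ is binomial with mean $2|u_l|$, we have $E\|\xi\|_2^2\le2\|u\|_1\le n/4$.

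Given the labels, the $W_l$ are independent. With $t=t_l$, the mass function of $W_l$ is
$$
\psi(k)=\binom{k+2}2\binom{t-k+2}2\Big/\binom{t+5}5,\qquad -1\le k\le t+1,
$$
and zero elsewhere. The square roots of the two factors in the numerator are 1-Lipschitz in $k$ and at most $t+2$. Hence the increments of $\sqrt\psi$ are at most $C(t+1)^{-3/2}$ in absolute value, and
$$
\|\sqrt\psi-\sqrt{\psi(\cdot-1)}\|_2\le C/(t+1).
$$
This Hellinger distance dominates TV, and its square is subadditive over products. Therefore
$$
\mathrm{TV}(W,W+\xi)\le C\Big\{\sum_l\frac{\xi_l^2}{(t_l+1)^2}\Big\}^{1/2}.
$$
By Chebyshev's inequality, all $t_l\ge n/(32L)$ except with probability at most $64L^2/n$. Averaging over the labels gives $\mathrm{TV}\le CL/n^{1/2}+64L^2/n$. This is at most $1/2$ when $c_1$ is small. ∎

**Proof of Theorem 1(ii).** By Lemma 1(ii), it suffices to prove the bound $c(m/D)^{3/2}$ when $n$ is large and $D\le m(n/m)^{1/3}$. Take the standard system with $N=\lceil100(\gamma+1)D/m\rceil$. By C.1 and C.2,
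$$
K\ge2N,\qquad N\le Cn^{1/3},\qquad L\le Cn^{2/5}.
$$
Apply Lemma 3 to the vectors $\omega_l$ of Lemma 4. In each row, let the pivot maximize $\Pi_{ll}$. Then
$$
\sum_{l\in\mathcal P}\Pi_{ll}\ge{\rm tr}(\Pi)/N\ge m/2. \tag{A.4}
$$
Averaging over signs yields a vector $e$, equal to $\pm1$ at the pivots and zero elsewhere, with $e^{\top}\Pi e\ge m/2$. Thus
$$
\sum_{l\in\mathcal P}|(\Pi e)_l|\ge m/2,\qquad \|\Pi e\|_1\le(Lm)^{1/2}=mN^{1/2}.
$$
Approximate $n\Pi e/(16mN^{1/2})$ by a relation $u$. Since $4/5+1/6+1/50<1$, the error $L^2n^{1/50}$ is at most $n/(128N^{1/2})$ for large $n$. Hence $\|u\|_1\le n/8$ and $\sum_{l\in\mathcal P}|u_l|/n\ge3/(128N^{1/2})$. As $N\ge16$, Lemma 4 gives
$$
\sup_PE\,\mathcal E_{1/2}\ge\frac1{32N}\Big(\frac3{128N^{1/2}}-\frac1{32N}\Big)\ge2^{-11}N^{-3/2}\ge c(m/D)^{3/2}.\qquad∎
$$

**Proof of Proposition 1.** Bounded $n$ is covered by Lemma 1(ii), applied to a single row. For large $n$, take $g=\lfloor\delta/4\rfloor$ and the pairs $\{0,g\}$ and $\{2g,3g\}$ in row 1. The weights are affine on $[0,\delta]$, so $\omega_1=\omega_2$. Lemma 4 with $u=\lfloor n/16\rfloor(1,-1)$ and one pivot gives risk at least $g/(256K)\ge c\delta/K$.

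After jittering, the four points remain in $[0,\delta]$, so $\omega_1$ and $\omega_2$ do not depend on the jitter. The proof of Lemma 4 then applies if we condition on the jitters as well as the labels.

For the upper bound, the counts determine the empirical check loss at the grid points. Minimizing over those in $[0,K]$ gives $\hat{\mathcal E}_\alpha\le\delta/K$, and Lemma 1(i) applies. ∎

**Proof of Theorem 2(ii).** We may assume that $n$ is large and $D\le m(n/m)^{1/4}$. Take the standard system with $N=\lceil100(\gamma+1)D/m\rceil$. Now $L\le Cn^{13/40}$. With $\bar n=n/(4L)$, this gives
$$
L/\bar n^{1/2}\le Cn^{-1/80},\qquad L^2n^{1/50}/\bar n\le Cn^{-1/200}. \tag{A.5}
$$
Let $\omega_l^\pm=w(x_l,a_l,\pm1)-w(x_l,a_l+g,\pm1)$. Apply Lemma 3 to the vectors $\omega_l^++\omega_l^-$, and choose pivots as in (A.4). Since $\Pi_{ll}\le1$, at least $m/3$ pivots have $\Pi_{ll}\ge1/4$.

For $b\in[1/4,3/4]^L$, give each pair mass $1/(2L)$, with a fraction $b_l$ on its lower point, and complete. Let $\mathcal L_b$ be the resulting law of $S$.

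*Step 1.* If $u$ is a relation, $v=u/\bar n$, and both $b$ and $b+v$ lie in $[1/4,3/4]^L$, then
$$
\mathrm{TV}(\mathcal L_b,\mathcal L_{b+v})\le C\|v\|_2+CL/\bar n^{1/2}. \tag{A.6}
$$
To prove this, condition on the signs, and on the pair or added atom from which each observation was drawn. Their law does not depend on $b$. Let $n_l^\pm$ be the number of observations in pair $l$ with sign $\pm1$; it is binomial with mean $\bar n$. Conditionally,
$$
S=S_0+\sum_l(W_l^+\omega_l^++W_l^-\omega_l^-),
$$
with $S_0$ fixed and independent $W_l^\pm\sim{\rm Bin}(n_l^\pm,b_l)$. Adding $u_l$ to both $W_l^+$ and $W_l^-$, for every $l$, leaves $S$ unchanged. It therefore suffices to compare the product of the laws ${\rm Bin}(n_l^\pm,b_l)+u_l$ with the product of the laws ${\rm Bin}(n_l^\pm,b_l+v_l)$.

Except with probability at most $8L/\bar n$, all $n_l^\pm\ge\bar n/2$. A binomial law with variance $s^2$ is within TV distance $C/s$ of the normal law with the same mean and variance, rounded to the nearest integer (Chen, Goldstein, and Shao (2011, Thm. 7.1)). Rounding commutes with integer shifts and cannot increase TV. At a total cost of $CL/\bar n^{1/2}$, we may thus compare normal laws instead.

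In coordinate $(l,\pm)$, the two means differ by $(n_l^\pm-\bar n)v_l$. The variances lie in $[3n_l^\pm/16,\,n_l^\pm/4]$ and differ by at most $n_l^\pm|v_l|/2$. The Kullback–Leibler divergence is therefore at most
$$
Cv_l^2\{1+(n_l^\pm-\bar n)^2/\bar n\},
$$
which has mean at most $Cv_l^2$. The inequalities of Pinsker and Jensen give (A.6).

*Step 2.* Draw the $b_l$ independently from the density $f(t)=4\cos^2\{2\pi(t-1/2)\}$ on $[1/4,3/4]$. Let $f_L$ be their joint density. The function $\sqrt f$ is Lipschitz on $\mathbb R$ with bounded support. By the Hellinger argument in Lemma 4, shifting a product of copies of $f$ by a vector $v$ changes it by at most $C\|v\|_2$ in TV.

Fix a pivot $l$ with $\Pi_{ll}\ge1/4$, and a small absolute constant $\eta>0$. Approximate $\eta\bar n\Pi e_l$ by a relation $u$, where $e_l$ is the $l$th unit vector. By (A.5), for large $n$ the vector $v=u/\bar n$ has $\|v\|_2\le2\eta$ and $v_l\ge\eta/8$. Choose $\eta$ so that, for large $n$:

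- the bound (A.6) is at most $1/2$;
- the shift by $v$ changes the prior of the other $L-1$ coordinates by at most $1/2$ in TV;
- $f\ge1$ on $[1/2-2\eta,\,1/2+2\eta]$.

Let $A=\{b:1/2-3v_l/4\le b_l\le1/2-v_l/4\}$. The minimum of two products of nonnegative factors is at least the product of the minima. Hence
$$
\int_A\min\{f_L(b),f_L(b+v)\}\,db\ge\frac{v_l}2\cdot\frac12 .
$$
At the pivot, $\Delta=(b_l-1/2)/(2L)$. For $b\in A$, its values under $b$ and $b+v$ have opposite signs and absolute value at least $v_l/(8L)$. Wherever the integrand above is positive, the two wrong-side probabilities sum to at least $1/2$. The sets $A$ and $A+v$ are disjoint. By (A.1), this row therefore contributes at least
$$
\frac{g\,v_l}{16KL}\cdot\frac12\cdot\frac{v_l}4\ge\frac c{NL}
$$
to the Bayes risk. The prior is the same for every pivot. Summing over at least $m/3$ rows gives $c/N^2\ge c(m/D)^2$. ∎

**Proof of Theorem 3.** Take the standard system with $N=\lceil6B/m\rceil\le7B/m$. Give each pair mass $1/L$, placed wholly on its lower or its upper point according to an independent fair bit.

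At level $\alpha_i=(i+1/2)/N$, the $i$th pair of each row has $\Delta=\pm1/(2L)$, with the sign given by its bit. The side on which $\hat\theta_{\alpha_i}(x)$ falls is thus a guess of that bit. Let $\bar p$ be the average error probability of the $L$ guesses.

The summary and the seed carry at most $B\le L/6$ bits of information about the $L$ bits. By Fano's inequality and concavity, the binary entropy of $\bar p$ is at least $5/6$, so $\bar p\ge1/4$. By (A.1),
$$
\frac1N\sum_{i=0}^{N-1}E\,\mathcal E_{\alpha_i}(\hat\theta_{\alpha_i})\ge\frac1N\cdot\frac L4\cdot\frac g{4KL}\ge\frac1{64N^2}.\qquad∎
$$

**Proof of Corollary 1.** Lemma 1 gives the full-data rate, and the upper bounds give sufficiency. For necessity, a rule with $D<m$ can be padded with zero weights. If $m\le D\le m(n/m)^{1/3}$, then C.2 holds for large $n$ because $K\ge n$, and Theorems 1(ii) and 2(ii) apply. For linear binning, Proposition 1 forces $\delta=O\{K(m/n)^{1/2}\}$. ∎

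## References

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* **58**, 137-147.

Andoni, A., Burns, C., Li, Y., Mahabadi, S. and Woodruff, D. P. (2020). Streaming complexity of SVMs. arXiv:2007.03633.

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* **28**, 253-263.

Bulánek, J., Kumar, R., Meka, R., Nelson, J. and Sarlós, T. (2026). A matrix factorization approach in turnstile streaming. arXiv:2607.28819.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer, Heidelberg.

Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* **55**, 58-75.

De Gooijer, J. G. and Yuan, A. (2011). Kernel-smoothed conditional quantiles of correlated bivariate discrete data. *Statist. Sinica* **21**, 1611-1638.

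Garnaev, A. Yu. and Gluskin, E. D. (1984). The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* **277**, 1048-1052.

Gluskin, E. D. (1974). On a problem concerning diameters. *Dokl. Akad. Nauk SSSR* **219**, 527-530.

Gribelyuk, E., Lin, H., Woodruff, D. P., Yu, H. and Zhou, S. (2025). Lifting linear sketches: optimal bounds and adversarial robustness. arXiv:2503.19629.

Hall, P. and Wand, M. P. (1996). On the accuracy of binned kernel density estimators. *J. Multivariate Anal.* **56**, 165-184.

Holmström, L. (2000). The accuracy and the computational complexity of a multivariate binned kernel density estimator. *J. Multivariate Anal.* **72**, 264-309.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41**, 334-351.

Machado, J. A. F. and Santos Silva, J. M. C. (2005). Quantiles for counts. *J. Amer. Statist. Assoc.* **100**, 1226-1237.

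Maiorov, V. E. (1975). Discretization of the problem of diameters. *Uspekhi Mat. Nauk* **30**(6), 179-180.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* **182**, 307-325.

Mathé, P. (1991). Random approximation of Sobolev embeddings. *J. Complexity* **7**, 261-281.

Nelson, J., Nguyen, H. L. and Woodruff, D. P. (2012). On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press, New York.
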